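# Predicting fractional Lévy motion from discrete observations: an arcsine law for the optimal rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we find the optimal rate at which a long-memory process driven by jumps can be predicted from $N$ observations in a window $[0,s]$. The processes are fractional Lévy motions whose small jumps have index $\alpha\in(1,2)$. They include linear fractional stable motion and processes with exactly the covariance of fractional Brownian motion. In the causal case, the best forecast for time $T$ approaches the forecast made from the entire infinite past at the rate
$$N^{-\left(\frac1\alpha-\frac12\right)\frac2\pi\arcsin\sqrt{s/T}},$$
up to logarithmic factors. In the noncausal case, the whole prediction error has exact order $(\log N)^{-H}$, where $H$ is the local scaling index. ReLU networks with one hidden layer attain both rates from equally spaced observations. No predictor does better from any $N$ linear measurements of the window chosen in advance. Linear predictors do not converge to these limits at all.

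## 1. Introduction

Long memory and abrupt changes often occur together, for instance in network traffic, geophysics and finance. Fractional Brownian motion (fBm) describes only the first feature. Replacing the Brownian motion in its moving-average representation by a Lévy process describes both. This gives linear fractional stable motion (see Samorodnitsky and Taqqu, 1994) and the fractional Lévy processes of Benassi et al. (2004) and Marquardt (2006).

Zheng and Han (2024) proposed to compute the forecast
$$\mathbb E[X_T\mid X_{t_1},\dots,X_{t_N}],\qquad t_i=is/N,\quad s<T,$$
of a path-dependent process by fitting a neural network to simulated paths, and to use it for large $N$ in place of the continuous-time forecast. Their processes are Gaussian or functions of Gaussian processes. In their two numerical examples the optimal predictor is linear, and the error hardly changes with $N$. This leaves two questions. For which path-dependent processes does a nonlinear network gain something essential over linear regression? How does the attainable accuracy then depend on $N$ and on the horizon?

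We answer both questions for fractional Lévy motion. Put
$$\kappa=\frac1\alpha-\frac12,\qquad \omega(x)=\frac2\pi\arcsin\sqrt{\frac sx},\qquad \omega=\omega(T).$$
For the causal process, Theorem 1 shows that the optimal error relative to the infinite-past forecast is $N^{-\kappa\omega}$, up to logarithms. The horizon therefore enters the exponent of the rate. For the noncausal process, Theorem 2 shows that the optimal error in $X_T$ itself has order $(\log N)^{-H}$. The upper bound of Theorem 1 extends to differential equations with Lipschitz drift, and it is sharp for the fractional Ornstein–Uhlenbeck equation.

For Gaussian processes, prediction from a finite window is well understood (Gripenberg and Norros, 1996; Inoue and Anh, 2007; Sottinen and Viitasaari, 2017). For fractional Lévy processes, Fink (2016) computed conditional laws given the whole past. For stable long-memory models, Kokoszka (1996) studied linear predictors, and Garcin et al. (2025) built forecasts from the codifference. Optimal predictors of non-Gaussian linear time series can be nonlinear (see Rosenblatt, 2000). We know of no published rate for the optimal forecast of fractional Lévy motion beyond the observation window.

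The mechanism is as follows. A fractional derivative of the observed path equals the driving noise plus an analytic drift, which is produced by the unobserved part of the path. In jump noise this drift can be estimated with accuracy $N^{-\kappa}$. The forecast requires its analytic continuation to time $T$, which raises the accuracy to the power $\omega$, a harmonic measure.

Several ingredients come from earlier work. The rate $N^{-\kappa}$ for the drift of a stable process is known (Masuda, 2009). Empirical characteristic functions were used for fractional stable motion by Mazur et al. (2020), and our filter resembles the fractional splines of Unser and Blu (2000). For the conditioning of analytic continuation see Trefethen (2020), and for the duality used in Lemma 2 see Micchelli and Rivlin (1977). Logarithmic stability of continuation for fractional operators appears in Rüland and Salo (2020). Our lower bounds combine the change of density of Lewis (1978) with random sampling, as in the theory of subspace embeddings (Bourgain et al., 1989; Woodruff and Zhang, 2013).

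Section 2 introduces the processes and the estimators. Section 3 contains the results and their proofs. Section 4 gives examples, and Section 5 concludes. The filter is constructed in Appendix A.

## 2. Fractional Lévy motion, nonparametric regression and neural networks

### 2.1 Fractional Lévy motion

Let $(L_u,\ u\in\mathbb R)$ be a two-sided centered Lévy process without Gaussian part. We assume throughout that its Lévy measure has a density $\nu$ with
$$c_0e^{-\lambda_0z^2}|z|^{-1-\alpha}\le\nu(z)\le C_0|z|^{-1-\alpha},\qquad 1<\alpha<2,\tag{1}$$
for positive constants $c_0,C_0,\lambda_0$. Symmetric stable and two-sided tempered stable processes satisfy (1). We call $L$ *light-tailed* if it has moments of all orders.

For $f\in L^\alpha(\mathbb R)$,
$$\mathbb E e^{i\int f\,dL}=\exp\int\Psi(f(u))\,du,\qquad \Psi(x)=\int(e^{ixz}-1-ixz)\nu(z)\,dz,$$
and $|\Psi(x)|\le C|x|^\alpha$. Write $\|Y\|_{(r)}=(\mathbb E|Y|^r)^{1/r}$. The bound on $\Psi$ gives $\|\int f\,dL\|_{(r)}\le C_r\|f\|_\alpha$ for $1\le r<\alpha$. If $L$ is light-tailed, Rosenthal's inequality gives $\|\int f\,dL\|_{(r)}\le C_r(\|f\|_2+\|f\|_r)$ for $r\ge2$.

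Fix $0<\gamma<1-1/\alpha$, put $H=\gamma+1/\alpha$, and define
$$k(x)=ax_+^\gamma+bx_-^\gamma,\qquad k_t(u)=k(t-u)-k(-u),\qquad X_t=\int k_t\,dL.$$
We call $X$ *causal* if $(a,b)=(1,0)$ and *noncausal* if $b\ne0$. It has a continuous version by Kolmogorov's criterion. If $L$ has finite variance, the covariance of $X$ is a multiple of that of an fBm with Hurst index $\gamma+1/2$.

Every estimate below that involves $\|\cdot\|_{(p)}$ is asserted for $p=1$, and also for $p=2$ when $L$ is light-tailed. With $H_1=H$ and $H_2=\gamma+1/2$, scaling gives
$$\|X_t-X_v\|_{(p)}\le C|t-v|^{H_p},\qquad \tfrac12<H_p\le H.\tag{2}$$

### 2.2 Nonparametric regression

Fix $0<s<T$. Let $h=s/N$, $t_i=ih$ for $i\in\mathbb Z$, $\mathbf X_N=(X_{t_1},\dots,X_{t_N})$, and $m_N=\mathbb E[X_T\mid\mathbf X_N]$. We compare predictors with
$$\Theta=\int\vartheta\,dL,\qquad \vartheta=\begin{cases}k_T\mathbf 1_{(-\infty,s]}&\text{in the causal case},\\ k_T&\text{in the noncausal case}.\end{cases}$$
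In the causal case, $\Theta$ is the conditional mean of $X_T$ given the noise on $(-\infty,s]$, and $X_T-\Theta$ is independent of that noise. In the noncausal case, $\Theta=X_T$. In both cases $m_N=\mathbb E[\Theta\mid\mathbf X_N]$.

A *measurement of size $N$* is a vector $O_N=(\int X_t\,\sigma_i(dt))_{i\le N}$, where the $\sigma_i$ are nonrandom finite signed measures on $[0,s]$. This covers arbitrary observation times and local averages. Its coordinates are $\int F_i\,dL$, with $F_i$ in
$$V=\Big\{\int k_t\,\sigma(dt):\ \sigma\text{ is a finite signed measure on }[0,s]\Big\}.$$

Constants $c,C$ depend only on the model and on $s,T$, and $N$ is large. We write $x\lesssim y$ for $x\le(\log N)^Cy$.

### 2.3 Neural network regression estimator

Let $\mathcal Y(r)$ be the class of ReLU networks on $\mathbb R^N$ with one hidden layer of at most $r$ neurons,
$$y(x)=v_0+\sum_{j\le r}v_j(w_j\cdot x+b_j)_+.$$
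Let $\mathsf T_B$ denote truncation to $[-B,B]$. Given $n$ independent copies of $(\mathbf X_N,X_T)$, fit the responses $\mathsf T_BX_T$ by least squares over $\mathcal Y(N^3)$, and truncate the fitted network at $B$. We denote the result by $\hat m_{n,N}$. As in Zheng and Han (2024), a minimizer is assumed to be available.

## 3. Main results

### 3.1 Three lemmas

Put
$$K(x)=C_*\gamma(\gamma+1)|x|^{-2-\gamma}\big(a\mathbf 1_{x>0}+b\mathbf 1_{x<0}\big),$$
$$1/C_*=\Gamma(1+\gamma)\Gamma(1-\gamma)(a^2+b^2-2ab\cos\pi\gamma).$$
Lemma 4 in Appendix A provides a sequence $(d_i)_{i\in\mathbb Z}$ such that, with $\beta(u)=\sum_id_ik(i-u)$,
$$\begin{gathered}\sum_id_i=0,\qquad d_i=K(-i)+O(|i|^{-3-\gamma}),\\ |\beta(u)|\le C(1+|u|)^{-2-\gamma},\qquad\sum_j\beta(u-j)=1.\end{gathered}\tag{3}$$
In the causal case, $d_i=0$ for $i>0$.

The unobserved path acts on the window through
$$g(x)=\int_{\mathbb R\setminus[0,s]}K(x-t)X_t\,dt,\qquad G(x)=\int_{s/2}^xg(v)\,dv,\qquad 0<x<s.$$
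Let $\Omega=\mathbb C\setminus(-\infty,0]$ in the causal case, and $\Omega=\mathbb C\setminus((-\infty,0]\cup[s,\infty))$ otherwise. Both functions extend holomorphically to $\Omega$, and
$$|g(z)|\le CW\Big(\frac{1+|z|}{\operatorname{dist}(z,\partial\Omega)}\Big)^{2+\gamma},\qquad W=\int\frac{|X_t|\,dt}{(1+|t|)^{2+\gamma}}.\tag{4}$$
By Section 2.1, $W$ is integrable, and it has all moments if $L$ is light-tailed. The first lemma recovers $G$ from the data. Put $\varrho=1/\log N$ and $I_N=[\varrho,s-\varrho]$.

**Lemma 1.** *There are events $\mathcal A_N$ with $\mathbb P(\mathcal A_N)\to1$ and random variables $\hat G(x)$, $x\in I_N$, such that $|\hat G|\le CN$ and*
$$\sup_{x\in I_N}\|(\hat G(x)-G(x))\mathbf 1_{\mathcal A_N}\|_{(p)}\lesssim N^{-\kappa}.$$
*For each finite signed measure $\sigma$ on $I_N$, we have $\int\hat G\,d\sigma=y(\mathbf X_N)$ for some $y\in\mathcal Y(CN^{5/2})$. If $L$ is light-tailed, $\mathbb P(\mathcal A_N^c)$ decays faster than every power of $N$.*

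**Proof.** For $0\le j\le N$, let
$$Z_j=h^{-H}\sum_{i=0}^Nd_{i-j}X_{t_i},\qquad \xi_j=h^{-H}\sum_{i\in\mathbb Z}d_{i-j}X_{t_i}=h^{-1/\alpha}\int\beta(u/h-j)\,dL_u.$$
The $Z_j$ are linear in the data, and $(\xi_j)$ is stationary. Put $\varepsilon=h^{1-1/\alpha}$. For $t_j\in I_N$,
$$Z_j=\xi_j-\varepsilon g(t_j)-\varepsilon e_j,\qquad\|e_j\|_{(p)}\lesssim h^{1/2}.\tag{5}$$
To see this, replace $d_{i-j}$ by $K(j-i)=h^{2+\gamma}K(t_j-t_i)$ in the terms with $i\notin[0,N]$. By (3), the error has norm $\lesssim\varepsilon h$. What remains is $\varepsilon$ times a Riemann sum for $g(t_j)$. Outside the window, $K(t_j-t)$ and its derivative are $\lesssim(1+|t|)^{-2-\gamma}$ in absolute value. Thus (2) gives (5).

For a fixed integer $l$, let $\chi_l=\mathbb Ee^{il\xi_0}$. Then $|\chi_l|\ge e^{-C|l|^\alpha}$, uniformly in $N$. By the Cauchy–Schwarz inequality,
$$|\Psi(x+y)-\Psi(x)-\Psi(y)|=\Big|\int(e^{ixz}-1)(e^{iyz}-1)\nu(z)\,dz\Big|\le C|xy|^{\alpha/2}.$$
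It follows that
$$|\operatorname{Cov}(e^{il\xi_0},e^{il\xi_j})|\le C_l\int|\beta(u)\beta(u-j)|^{\alpha/2}du.$$
These bounds are summable in $j$, because $(2+\gamma)\alpha/2>1$. Hence every sum of consecutive terms $e^{il\xi_j}/\chi_l-1$, $0\le j\le N$, has $L^2$ norm at most $C_l\sqrt N$.

Fix an integer $r$ with $(r-1)(1-1/\alpha)\ge1$. Solving a Vandermonde system gives real numbers $a_1,\dots,a_r$ with $\sum_la_l\sin(ly)=y+O(|y|^{2r+1})$. Set
$$\psi(y)=\sum_{l=1}^ra_l\operatorname{Im}\frac{e^{ily}}{\chi_l}.$$
This function and its first two derivatives are bounded uniformly in $N$. Let $\tilde\psi$ be its piecewise linear interpolant on $[-N^{5/4},N^{5/4}]$, with mesh of order $N^{-1/4}$, extended by constants. It uses $O(N^{3/2})$ ReLU units and differs from $\psi$ by $O(N^{-1/2})$ on that interval. Define
$$\hat G(x)=-\frac h\varepsilon\sum_{s/2<t_j\le x}\tilde\psi(Z_j),\qquad \mathcal A_N=\Big\{W\le\varepsilon^{-1/2},\ \max_{t_j\in I_N}|Z_j|\le N^{5/4}\Big\}.$$
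For $x<s/2$, the sum means minus the sum over $x<t_j\le s/2$. The bound on $|\hat G|$ and the network representation follow from this formula.

By (5), $\mathbb E|Z_j|\lesssim1$ for $t_j\in I_N$, so $\mathbb P(\mathcal A_N)\to1$. If $L$ is light-tailed, then $\|Z_j\|_{(q)}\le C_qN$ for every $q$, and Markov's inequality gives the last assertion.

It remains to bound the error on $\mathcal A_N$. Replacing $\tilde\psi$ by $\psi$ costs $C\varepsilon^{-1}N^{-1/2}\le CN^{-\kappa}$. Removing $e_j$ from the argument costs $\lesssim h^{1/2}$ in norm, and $\kappa<1/2$. Next,
$$\psi(\xi_j-\varepsilon g(t_j))=-\sum_la_l\sin(l\varepsilon g(t_j))+\sum_la_l\operatorname{Im}\Big[e^{-il\varepsilon g(t_j)}\Big(\frac{e^{il\xi_j}}{\chi_l}-1\Big)\Big].$$
By (4) and Cauchy's estimate, $|g|+|g'|\lesssim W$ on $I_N$. So $|\varepsilon g|\lesssim\varepsilon^{1/2}$, and the first term contributes $G(x)$ to $\hat G(x)$, with an error $\lesssim\varepsilon^{r-1/2}+hW$.

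In the second term, the factors $e^{-il\varepsilon g(t_j)}$ have modulus one, and on $\mathcal A_N$ their increments in $j$ are at most $Ch$. Summation by parts bounds the $L^2$ norm of this contribution by $Ch\varepsilon^{-1}\sqrt N\le CN^{-\kappa}$. No independence between $g$ and $(\xi_j)$ is needed. ∎

The second lemma turns an inequality for holomorphic functions into an output layer. Let $\mathcal H$ be the real vector space of functions holomorphic on $\Omega$ and real on $\Omega\cap\mathbb R$. Write $\|f\|_Q=\sup_Q|f|$.

**Lemma 2.** *Let $I\subset I_N$ and $Q\subset\Omega$ be compact, with $\|G\|_Q\lesssim W$. Suppose that a real linear functional $\Lambda$ on $\mathcal H$ satisfies*
$$|\Lambda f|\le M_0\|f\|_I^\theta\|f\|_Q^{1-\theta},\qquad0<\theta<1.$$
*Then there is a signed measure $\sigma$ on $I$, of total variation at most $M_0N^{\kappa(1-\theta)}$, such that $\hat\Lambda=\int\hat G\,d\sigma$ satisfies*
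$$\|(\hat\Lambda-\Lambda G)\mathbf 1_{\mathcal A_N}\|_{(p)}\lesssim M_0N^{-\kappa\theta}.$$

**Proof.** With $\delta=N^{-\kappa}$, the weighted arithmetic–geometric mean inequality gives
$$|\Lambda f|\le M_0\big(\delta^{\theta-1}\|f\|_I+\delta^\theta\|f\|_Q\big).$$
Extend $\Lambda$ to $C(I;\mathbb R)\oplus C(Q;\mathbb C)$ by the Hahn–Banach theorem. Its first component is a measure $\sigma$ of total variation at most $M_0\delta^{\theta-1}$, and $|\Lambda f-\int f\,d\sigma|\le M_0\delta^\theta\|f\|_Q$. Take $f=G$ and apply Lemma 1. ∎

For the lower bounds we make the problem conditionally Gaussian. Let $v_0=1/(4\lambda_0)$. Since $e^{-z^2/2v}\le e^{-\lambda_0z^2}e^{-z^2/4v}$ for $v\le v_0$, (1) gives
$$\nu(z)\ge c_1\int_0^{v_0}(2\pi v)^{-1/2}e^{-z^2/2v}v^{-1-\alpha/2}dv$$
for some $c_1>0$. We may therefore realize $L$ as $B\circ S+L'$, with independent components. Here $B$ is a Brownian motion, $L'$ is a centered Lévy process, and $S$ is a driftless subordinator with Lévy density $c_1v^{-1-\alpha/2}\mathbf 1_{v\le v_0}$.

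Given $(S,L')$, the integrals $\int f\,dL$ are jointly Gaussian, with variances $\|f\|_S^2=\int f^2dS$. Consider a measurement $O_N$ with kernels $F_1,\dots,F_N$. Given $(S,L',O_N)$, the variable $\Theta$ is Gaussian with standard deviation
$$\Delta=\min\big\{\|\vartheta-F\|_S:\ F\in\operatorname{span}(F_1,\dots,F_N)\big\}.$$
Hence, for every measurable $\Phi$ and all $r,\delta>0$,
$$\mathbb P(|\Phi(O_N)-\Theta|\le r)\le\mathbb P(\Delta\le\delta)+r/\delta.\tag{6}$$

On a fixed bounded interval, $S$ is an $\alpha/2$-stable subordinator conditioned to have no jump above $v_0$. This event has fixed positive probability. To show that an event on such an interval is unlikely, we may thus assume that $S$ is stable.

**Lemma 3.** *Let $U$ be a fixed bounded interval, and let $E\subset L^\alpha(U)$ be a nonrandom subspace of dimension at most $N+1$. With probability tending to one, uniformly in $E$,*
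$$\|F\|_{L^\alpha(U)}\le C(N\log N)^\kappa\|F\mathbf 1_U\|_S\qquad\text{for all }F\in E.$$

**Proof.** Assume that $S$ is stable, and let $d=\dim E\ge1$. By the theorem of Lewis (1978), $E$ has a basis $f=(f_1,\dots,f_d)$ such that, with $w=(\sum f_i^2)^{1/2}$,
$$\int_{\{w>0\}}f_if_jw^{\alpha-2}du=\delta_{ij}/d.$$
Thus $w^\alpha$ is a probability density, under which the unit vector $f/w$ has second moment matrix $\mathrm{Id}/d$. For $F=x\cdot f$, Jensen's inequality gives $\|F\|_\alpha^2\le|x|^2/d$.

Keep the jumps of $S$ whose position $u\in U$ and size $v$ satisfy $vw(u)^2\ge\tau$. Their positions form a Poisson process with intensity $(2c_1/\alpha)\tau^{-\alpha/2}w^\alpha$. Choose $\tau$ so that their mean number is $2n_1$, where $n_1=\lceil16(N+1)\log(N+1)\rceil$. With probability tending to one, there are at least $n_1$ of them.

We use the following case of the matrix Chernoff inequality (Tropp, 2012). If $y_1,\dots,y_{n_1}$ are independent unit vectors with $\mathbb Ey_iy_i^\top=\mathrm{Id}/d$, then $\sum y_iy_i^\top\ge\frac{n_1}{2d}\mathrm{Id}$ except with probability $de^{-n_1/(8d)}$. Here that probability is at most $1/N$. Outside the two exceptional events,
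$$\|F\mathbf 1_U\|_S^2\ge\tau\sum_{\text{kept }u}\Big(x\cdot\frac{f(u)}{w(u)}\Big)^2\ge\frac{\tau n_1}{2d}|x|^2\ge cn_1^{-2\kappa}\|F\|_\alpha^2.\qquad∎$$

### 3.2 Prediction of causal fractional Lévy motion

**Theorem 1.** *Let $X$ be causal. There is a constant $C$ with the following properties.*

*(i) There are networks $y_N\in\mathcal Y(N^3)$ such that*
$$\mathbb P\big(|y_N(\mathbf X_N)-\Theta|\le N^{-\kappa\omega}(\log N)^{C}\big)\to1.$$

*(ii) For all measurements $O_N$ of size $N$ and all measurable functions $\Phi_N$,*
$$\mathbb P\big(|\Phi_N(O_N)-\Theta|\le N^{-\kappa\omega}(\log N)^{-C}\big)\to0.$$

*(iii) If $L$ is light-tailed, then for large $N$,*
$$N^{-2\kappa\omega}(\log N)^{-C}\le\mathbb E|m_N-\Theta|^2\le\mathbb E|y_N(\mathbf X_N)-\Theta|^2\le N^{-2\kappa\omega}(\log N)^{C}.$$

**Proof.** *Step 1: the contribution of negative times.* For $x,y>0$, let
$$P(x,y)=\frac{\sin\pi\gamma}{\pi}\,\frac{(y/x)^\gamma}{x+y}.$$
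Cauchy's formula for $(1+t/y)^\gamma-1$, as a function of $y\notin[-t,0]$, gives
$$k_t(-y)=\int_0^\infty k_t(x)P(x,y)\,dx,\qquad t\ge0.\tag{7}$$
The substitution $v=(t+y)/(x-t)$ gives
$$\int_{-\infty}^0K(x-t)k_t(-y)\,dt=\frac{\sin\pi\gamma}\pi\Big[\frac{(y/x)^{1+\gamma}}{x+y}-\frac{y^\gamma}{x^{1+\gamma}}\Big]=-P(x,y).$$
Therefore $g(x)=-\int_{-\infty}^0P(x,-u)\,dL_u$. For $q\in\{\alpha,2\}$ we have $\|P(x,\cdot)\|_q=C_qx^{1/q-1}$. This shows that $\|g(x)\|_{(p)}\le Cx^{-1/2}$ on $(0,T]$, and it justifies the interchange of integrals below.

*Step 2: the upper bound.* We estimate $\Theta_t=\int_{-\infty}^sk_t\,dL$ with bounds uniform in $t\in[s,T]$. Let
$$\ell_t=h^{1/\alpha}\sum_{j=0}^N(t-t_j)^\gamma Z_j=\int F\,dL,\qquad R=k_t-F.$$
On $[0,s]$ we have $F(u)=\sum_{j=0}^N(t-t_j)^\gamma\beta(u/h-j)$. By the last identity in (3),
$$R(u)=\sum_{j=0}^N\big[(t-u)^\gamma-(t-t_j)^\gamma\big]\beta(u/h-j)+(t-u)^\gamma\sum_{j\notin[0,N]}\beta(u/h-j).$$
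The bracket is bounded in absolute value both by $C$ and by $|u-t_j|(s-u)^{\gamma-1}$. The decay of $\beta$ then gives
$$|R(u)|\le C\big(1+\operatorname{dist}(u,\{0,s\})/h\big)^{-1},\qquad0\le u\le s.$$
By Step 1,
$$\Theta_t-\ell_t=\int_0^sR\,dL-\int_0^sRg\,dx-\Lambda_tG,\qquad\Lambda_tf=\int_s^t(t-x)^\gamma f'(x)\,dx.$$
The first two terms have norm $O(h^{1/2})$. Integration by parts gives $|\Lambda_tf|\le C\|f\|_{[s,T]}$.

The map $\zeta=\sqrt{z-s+\varrho}$ sends $\mathbb C\setminus(-\infty,s-\varrho]$ onto the right half-plane. It sends the two sides of $I_N$ onto $[-ir_0,ir_0]$, where $r_0^2=s-2\varrho$. The harmonic measure $\omega_N(z)$ of $I_N$ is $1/\pi$ times the angle that this segment subtends at $\zeta$. In particular,
$$\omega_N(x)=\frac2\pi\arcsin\sqrt{\frac{s-2\varrho}{x-\varrho}},\qquad x\ge s.$$

Let $Q$ be the closure of $\{\omega_N>\varrho\}$. In the $\zeta$-plane it is the part of a disc of radius $r_0/\sin\pi\varrho$ that lies to the right of the chord $[-ir_0,ir_0]$. A point of $(-\infty,0]$ corresponds to $\pm iy$ with $y^2\ge r_0^2+\varrho$. These two points lie at distance at least $c\varrho^2$ from the disc. Hence on $Q$,
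$$|z|\le C\varrho^{-2},\qquad\operatorname{dist}(z,\partial\Omega)\ge c\varrho^4.$$
Integrating (4) along images of segments in the $\zeta$-plane gives $\|G\|_Q\lesssim W$.

In the domain $\{\omega_N>\varrho\}$, the harmonic measure of $I_N$ is $(\omega_N-\varrho)/(1-\varrho)$. The two-constants theorem yields
$$\|f\|_{[s,T]}\le\|f\|_{I_N}^\theta\|f\|_Q^{1-\theta},\qquad\theta=\omega_N(T)-\varrho=\omega-O(1/\log N).$$
Since $N^{-\kappa\theta}\le CN^{-\kappa\omega}$, Lemma 2 provides $\hat\Lambda_t$ with
$$\|(\ell_t-\hat\Lambda_t-\Theta_t)\mathbf 1_{\mathcal A_N}\|_{(p)}\lesssim N^{-\kappa\omega}.\tag{8}$$
A linear function needs two ReLU units, so $\ell_T-\hat\Lambda_T=y_N(\mathbf X_N)$ with $y_N\in\mathcal Y(N^3)$. Markov's inequality proves (i).

*Step 3: bounds on the residual kernel.* For (ii), it suffices by (6) to show that $N^{-\kappa\omega}\lesssim\Delta$ with probability tending to one. We may assume $\Delta\le1$. Let $F$ now attain the minimum defining $\Delta$, and put $R=k_T-F$. Then $\|R\mathbf 1_{(-\infty,s]}\|_S=\Delta$, and $R(x)=(T-x)_+^\gamma$ for $x\ge s$.

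Apply Lemma 3 on $[0,s]$ to the span of $k_T,F_1,\dots,F_N$. Since $\gamma<1-1/\alpha$, Hölder's inequality gives
$$\int_0^s|R(x)|x^{-\gamma}dx\lesssim N^\kappa\Delta.\tag{9}$$
Identity (7) holds for $R$ by linearity. So $R(-y)$ extends holomorphically to $\operatorname{Re}y>0$, with
$$|R(-y)|\le N|y|^{\gamma-1}.\tag{10}$$

Consider a dyadic interval $[2^i,2^{i+1}]$ that meets $[1/N,N]$. By (10) and Bernstein's theorem on approximation of analytic functions, $R(-y)$ is within $N^{-2}$ on this interval of a polynomial $\Pi$ of degree at most $C\log N$.

Divide the interval into $\lceil\log N\rceil^3$ equal parts. In the reflection of each part, the expected number of jumps of $S$ of size at least $(\min(2^i,1)/\log^5N)^{2/\alpha}$ is at least $c\log^2N$. There are $O(\log^4N)$ parts in all. With probability tending to one, each of them has such a jump.

At a jump of size $v$ we have $|R|\le\Delta/\sqrt v$. By Markov's inequality for derivatives of polynomials, the maximum of $|\Pi|$ on the dyadic interval is at most twice its maximum over the selected points. Consequently,
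$$|R(-y)|\lesssim\Delta\max(1,y^{-1/\alpha})+N^{-2},\qquad1/N\le y\le N.\tag{11}$$

*Step 4: a test function.* Define $\lambda$ by $e^{\lambda\pi/2}=N^\kappa$, and let
$$\Upsilon(z)=\cosh\!\big(\lambda\arccos\sqrt{s/z}\big)\,\frac{z^4}{(1+\sqrt z)^{16}}.$$
Since $\cosh$ is even, $\cosh(\lambda\arccos w)$ is holomorphic on $\mathbb C\setminus(-\infty,-1]$. Thus $\Upsilon\in\mathcal H$, with continuous boundary values on each side of the negative axis. It has three properties.

- On $(0,s]$ the arccosine is imaginary, so $|\Upsilon|\le1$.
- On $[s,T]$ we have $cN^{\kappa(1-\omega(x))}\le\Upsilon(x)\le N^{\kappa(1-\omega(x))}$.
- On $\Omega$ we have $|\Upsilon(z)|\le N^\kappa\min(|z|,1/|z|)^4$, because $0\le\operatorname{Re}\arccos w\le\pi/2$ when $\operatorname{Re}w\ge0$.

Cauchy's formula on a keyhole contour gives, for $x>0$,
$$\Upsilon(x)=\int_0^\infty\frac{\upsilon(y)}{x+y}\,dy,\qquad|\upsilon(y)|\le N^\kappa\min(y,1/y)^4.$$
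Together with (7), this yields
$$\int_0^TR(x)x^{-\gamma}\Upsilon(x)\,dx=\frac\pi{\sin\pi\gamma}\int_0^\infty\upsilon(y)y^{-\gamma}R(-y)\,dy.\tag{12}$$
Use (11) on $[1/N,N]$ and (10) elsewhere. The right side of (12) is then $\lesssim N^\kappa\Delta+N^{-1}$ in absolute value. By (9), so is the integral over $[0,s]$ on the left.

On $[s,T]$ the integrand is nonnegative. The interval $[T-1/\log N,T]$ alone contributes at least $cN^{\kappa(1-\omega)}(\log N)^{-1-\gamma}$. Therefore
$$N^{\kappa(1-\omega)}\lesssim N^\kappa\Delta+N^{-1},$$
which proves (ii).

*Step 5: mean square error.* The lower bound in (iii) follows from (ii), after enlarging $C$. The middle inequality holds because $m_N=\mathbb E[\Theta\mid\mathbf X_N]$. For the upper bound, use (8) with $p=2$. The event $\mathcal A_N^c$ adds only $O(h^{1/2})$ to the norm, since $|\hat\Lambda_T|\le CN^2$, $|\Lambda_TG|\le CW$, and $\mathbb P(\mathcal A_N^c)$ decays faster than every power. ∎

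**Remark 1.** By (i), $\Theta=\mathbb E[X_T\mid X_t,\ 0\le t\le s]$. Thus (iii) is the rate at which the discrete-time forecast converges to the continuous-time forecast.

### 3.3 Prediction of noncausal fractional Lévy motion

**Theorem 2.** *Let $b\ne0$.*

*(i) There are networks $y_N\in\mathcal Y(N^3)$ for which the sequence $(\log N)^H(y_N(\mathbf X_N)-X_T)$ is tight. If $L$ is light-tailed, also $\mathbb E|y_N(\mathbf X_N)-X_T|^2\le C(\log N)^{-1-2\gamma}$.*

*(ii) For all measurements $O_N$ of size $N$ and all measurable functions $\Phi_N$,*
$$\lim_{\delta\downarrow0}\limsup_{N\to\infty}\mathbb P\big(|\Phi_N(O_N)-X_T|\le\delta(\log N)^{-H}\big)=0.$$

**Proof.** *Step 1: the upper bound.* Put $x_0=s/2$ and $v(t)=x_0/(t-x_0)$. Then $|v(t)|\le1$ outside the window. For a polynomial $\Pi(v)=\sum p_jv^j$, define
$$\Lambda f=\sum_j\frac{p_jx_0^j}{(2+\gamma)_j}f^{(j+1)}(x_0),$$
where $(\cdot)_j$ is the rising factorial. Differentiating $g$ gives
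$$\Lambda G=\int_{\mathbb R\setminus[0,s]}K(x_0-t)\Pi(v(t))X_t\,dt.$$

For an odd integer $M$, let
$$\Pi_0(v)=M\Big(\frac{\sin(M\arcsin y)}{My}\Big)^4,\qquad y=\frac{v-v(T)}2.$$
This is a polynomial of degree less than $4M$. For $|v|\le1$ it satisfies $0\le\Pi_0\le CM(1+M|y|)^{-4}$, and $\Pi_0\ge cM$ when $|y|\le1/(2M)$.

Since $b\ne0$, the function $K(x_0-t)$ is nonzero and has constant sign near $T$. Hence the integral of $K(x_0-t)\Pi_0(v(t))$ over $\mathbb R\setminus[0,s]$ is bounded away from zero for large $M$. Let $\Pi$ be $\Pi_0$ divided by this integral. By (2),
$$\|\Lambda G-X_T\|_{(p)}\le C\int_{\mathbb R\setminus[0,s]}|K(x_0-t)\Pi(v(t))|\,|t-T|^{H_p}dt\le CM^{-H_p}.$$

Expansion in Chebyshev polynomials gives $\sum|p_j|\le e^{CM}$. Let $Q=\{|z-x_0|\le3s/8\}$ and $I=[3s/8,5s/8]$. Apply Cauchy's estimates on $|z-x_0|=s/4$, and then the two-constants theorem in the interior of $Q\setminus I$. This gives
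$$|\Lambda f|\le e^{C_1M}\|f\|_I^\theta\|f\|_Q^{1-\theta}$$
for a fixed $\theta\in(0,1)$.

Take the largest odd $M$ with $e^{C_1M}\le N^{\kappa\theta/2}$, so that $M$ has order $\log N$. Lemma 2 gives $\|(\hat\Lambda-X_T)\mathbf 1_{\mathcal A_N}\|_{(p)}\le C(\log N)^{-H_p}$. For $p=2$, the event $\mathcal A_N^c$ is handled as in Theorem 1. This proves (i).

*Step 2: reduction to polynomials.* Lemma 4 associates with each $\phi\in C_c^\infty$ a function $D^*\phi$ such that
$$\int k_t(u)D^*\phi(u)\,du=\phi(t)-\phi(0).\tag{13}$$
For $\phi$ supported in a fixed compact set, $|D^*\phi(u)|\le C\|\phi\|_{C^2}(1+|u|)^{-2-\gamma}$.

Let $\ell=(T-s)/2$ and $J=[T-\ell,T+\ell]$. Choose a smooth cutoff $\chi$, equal to one on $[0,s]$ and supported in $(-1,s+\ell/2)$. For $F\in V$, apply (13) to $\phi_z(t)=\chi(t)k_t(z)$. This gives $F(z)=\int F\,D^*\phi_z$, both for complex $z$ near $J$ and for real $z$ of large modulus.

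By Hölder's inequality, $F$ is holomorphic and bounded by $C\|F\|_\alpha$ on a fixed neighborhood of $J$. Likewise $|F(u)|\le C|u|^{\gamma-1}\|F\|_\alpha$ for large $|u|$. Since $\alpha(1-\gamma)>1$, there is a fixed bounded interval $U$ with $\|F\|_\alpha\le2\|F\|_{L^\alpha(U)}$ for all $F\in V$.

Let $F$ attain the minimum defining $\Delta$, and suppose $\Delta\le1$. On the event of Lemma 3, applied on $U$ to the span of $k_T,F_1,\dots,F_N$, we obtain $\|F\|_\alpha\le N$. Thus $F(u)+k(-u)$ is within $1/N$ on $J$ of a polynomial of degree less than $M=\lceil C\log N\rceil$. Define
$$\mathcal D_M(\tau,J)=\min_{\deg\Pi<M}\|(k(\tau-\cdot)-\Pi)\mathbf 1_J\|_S.$$
With probability tending to one,
$$\Delta\ge\min\big(1,\ \mathcal D_M(T,J)-\|\mathbf 1_J\|_S/N\big).$$
By (6), it remains to prove
$$\lim_{\delta\downarrow0}\limsup_{M\to\infty}\mathbb P(\mathcal D_M(T,J)\le\delta M^{-H})=0.\tag{14}$$
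For this we may assume that $S$ is stable.

*Step 3: a dimension count.* Fix a positive integer $q$. For integers $\tau$ and $1\le i\le q$, let $f_{\tau,i}=k_{\tau+i}-k_\tau$. Call $\tau$ *regular* if, for all such $i$,
$$\|f_{\tau,i}\mathbf 1_{|u-\tau|\le r}\|_S\ge10\eta,\qquad\|f_{\tau,i}\mathbf 1_{|u-\tau|>r}\|_S\le\eta.$$
Almost surely $0<\|f_{\tau,i}\|_S<\infty$. By stationarity, we can choose $\eta>0$, and then an integer $r$, so that each $\tau$ is regular with probability at least $1-1/q$.

Put $n=2q(2r+1)M$. Call an integer $\tau\in[0,n]$ *good* if $\mathcal D_M(\tau,[0,n])\le\eta$. Since $[0,n]\subset[\tau-n,\tau+n]$, stationarity and scaling give
$$\mathbb P\big(\mathcal D_M(T,J)\le\eta(\ell/n)^H\big)\le\mathbb P(\tau\text{ is good}).\tag{15}$$

Let $\mathcal G$ consist of the good regular $\tau\in[r,n-r]$ for which $\tau+i$ is good for some $1\le i\le q$. For such a pair, $f_{\tau,i}\mathbf 1_{|u-\tau|\le r}$ has norm at least $10\eta$ in $L^2([0,n],dS)$. It lies within $3\eta$ of the polynomials of degree less than $M$. After normalization, its projection onto these polynomials has squared norm at least $0.91$.

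These functions are orthogonal when their centers are more than $2r$ apart. By Bessel's inequality, there can be at most $2M$ such centers. Hence $|\mathcal G|\le2M(2r+1)=n/q$.

At most $n/q+1$ good integers have no good successor within distance $q$. Adding the irregular integers and those near the endpoints, the expected number of good integers is at most $3n/q+2r+2$. Averaging (15) over $\tau$ bounds its left side by $3/q+o(1)$. Since $q$ is arbitrary, (14) follows. ∎

**Remark 2.** Linear predictors stay away from $\Theta$: for $q\in\{\alpha,2\}$, we have $\inf_{F\in V}\|\vartheta-F\|_q>0$. In the causal case, (7) gives $R(-y)\ge c-C\|R\|_{L^q[0,s]}$ for $R=k_T-F$ and $y\in[1,2]$. In the noncausal case, take $\phi=0$ on $[0,s]$ and $\phi(T)=1$ in (13), so that $\int(k_T-F)D^*\phi=1$.

These norms are proportional to the scale of the error for symmetric stable noise, and to its standard deviation for noise of finite variance. For Brownian noise the optimal predictor is linear, so neither theorem has an analogue for fBm.

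### 3.4 Prediction of related processes, and trained networks

Let $X$ be causal and let $\mu$ be Lipschitz. Consider
$$dA_t=\mu(A_t)\,dt+dX_t,$$
with a nonrandom $A_0$. Let $\Theta^A$ be the conditional mean of $A_T$ given the noise on $(-\infty,s]$.

**Proposition 1.** *There are measurable functions $\Phi_N$ such that*
$$|\Phi_N(A_{t_1},\dots,A_{t_N})-\Theta^A|\lesssim N^{-\kappa\omega}$$
*with probability tending to one. If $\mu$ is affine, every such sequence of predictors has error at least $N^{-\kappa\omega}(\log N)^{-C}$ with probability tending to one.*

**Proof.** Put $\tilde X_i=A_{t_i}-A_0-h\sum_{0\le l<i}\mu(A_{t_l})$. Gronwall's inequality and (2) give $\mathbb E|A_t-A_v|\le C|t-v|^H$ on $[0,T]$. So the increments of $\tilde X_i-X_{t_i}$ have $L^1$ norm at most $Ch^{1+H}$.

By (3), $\sum_{i=-l}^0d_i=O((1+l)^{-1-\gamma})$, which is summable. Summation by parts shows that using $\tilde X$ in place of $X$ changes each $Z_j$ by $O(h)$ in $L^1$. It therefore changes $\ell_t$ and $\hat G(x)$ by $O(h^{1/\alpha})$. By the bound on the total variation in Lemma 2, (8) still holds for $p=1$.

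Estimate $\Theta_t$ in this way on a grid of $[s,T]$ with mesh $O(h)$ that contains $T$. Extend the estimate as a step function and subtract $\tilde X_N$. This estimates $\phi_t=\Theta_t-X_s$ with error $\lesssim N^{-\kappa\omega}$ in $L^1$ on $\mathcal A_N$, uniformly in $t$.

The process $(X_t-\Theta_t)_{t\ge s}$ is independent of the noise before $s$. Hence $\Theta^A=\mathcal U(A_s,\phi)$ for a nonrandom functional $\mathcal U$. For bounded measurable $\phi,\tilde\phi$, Gronwall's inequality gives
$$|\mathcal U(x,\phi)-\mathcal U(x,\tilde\phi)|\le|\phi_T-\tilde\phi_T|+C\int_s^T|\phi_t-\tilde\phi_t|\,dt.$$
This proves the upper bound.

If $\mu$ is affine with slope $\mu_1$, then $A_t$ equals $X_t+\mu_1\int_0^te^{\mu_1(t-v)}X_v\,dv$ up to a nonrandom term. The data are thus a measurement of size $N$. Repeat Steps 3 and 4 of Theorem 1 with $k_T$ replaced by $k_T+\mu_1\int_0^Te^{\mu_1(T-v)}k_v\,dv$. This kernel satisfies (7) and is at least $\frac12(T-x)^\gamma$ on some $[T',T]$ with $s<T'<T$. The interval $[s,T']$ contributes $O(N^{\kappa(1-\omega(T'))})$ to (12), which is negligible because $\omega(T')>\omega$. The rest of the argument is unchanged. ∎

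Finally, least squares training on simulated paths reaches the mean square bounds above without being given the filter.

**Proposition 2.** *Let $L$ be light-tailed, let $0<\eta<1$, and take $B=n^{\eta/5}$ in Section 2.3. For a path independent of the training sample,*
$$\mathbb E|\hat m_{n,N}(\mathbf X_N)-\Theta|^2\le Cr_N+C_\eta N^4(\log N)\,n^{\eta-1}.$$
*Here $r_N=N^{-2\kappa\omega}(\log N)^C$ in the causal case, and $r_N=(\log N)^{-1-2\gamma}$ in the noncausal case.*

**Proof.** We use Theorem 11.5 of Györfi et al. (2002). For responses bounded by $B\ge1$, it bounds the mean squared distance between the truncated least squares estimator and the regression function. The bound is twice the squared approximation error plus $CB^4\log(enB)\,v/n$, where $v$ is the VC dimension of the subgraphs of the class.

ReLU networks of fixed depth with $w$ parameters have $v\le Cw\log w$ (Bartlett et al., 2019), and here $w\le CN^4$. Since $X_T$ has all moments, truncating the response changes the regression function by at most $C_\eta/n$ in mean square. Theorems 1 and 2 give
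$$\mathbb E|m_N-\Theta|^2\le\mathbb E|y_N(\mathbf X_N)-\Theta|^2\le Cr_N.$$
The triangle inequality completes the proof. ∎

In the causal case, $n\ge N^6$ simulated paths and $\eta=1/6$ therefore give the optimal rate up to logarithms.

## 4. Examples

**Linear fractional stable motion.** Let $L$ be symmetric stable and $X$ causal. The exponent $\kappa\omega$ takes the following values.

| | $T=4s/3$ | $T=2s$ | $T=4s$ |
|---|---|---|---|
| $\alpha=6/5$ | $2/9$ | $1/6$ | $1/9$ |
| $\alpha=3/2$ | $1/9$ | $1/12$ | $1/18$ |

By self-similarity, Theorem 1 also applies to a time series with unit spacing. Suppose that $X_1,\dots,X_N$ are observed and $X_{2N}$ is to be forecast. Every linear forecast differs from the infinite-past forecast by order at least $N^H$. For the best nonlinear forecast the difference is $N^{H-\kappa/2}$, up to logarithms.

**Tempered stable noise.** Let $\nu(z)=ce^{-|z|}|z|^{-1-\alpha}$, with $c$ chosen so that $\operatorname{Var}L_1=1$. The causal process has the covariance of a multiple of fBm, and therefore the same linear predictors. By Theorem 1, its optimal mean square error is
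$$\mathbb E|X_T-m_N|^2=\frac{(T-s)^{2\gamma+1}}{2\gamma+1}+N^{-2\kappa\omega+o(1)}.$$
By Remark 2, the error of linear regression exceeds the first term by a positive constant, however large $N$ is.

## 5. Conclusions

We have determined the optimal rates for forecasting fractional Lévy motion from discrete observations. The rate is a power with an arcsine exponent in the causal case, and it is logarithmic in the noncausal case. In both cases one hidden layer suffices and a linear predictor does not. Equally spaced sampling attains these rates, which cannot be improved by other measurements chosen in advance.

The powers of the logarithm in Theorem 1 are not determined, and Theorem 2 is sharp in probability but gives only an upper bound in mean square. For nonlinear drifts we have only the upper bound. The ranges $\alpha\le1$ and $\gamma<0$ are not treated, and neither is the optimization needed to train the networks.

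## Appendix A

Let $k^\sharp(x)=|x|^{-\gamma}(a\mathbf 1_{x>0}+b\mathbf 1_{x<0})$. For $\phi\in C_c^\infty(\mathbb R)$, define
$$D\phi(t)=C_*\int k^\sharp(x-t)\phi''(x)\,dx,\qquad D^*\phi(u)=C_*\int k^\sharp(u-x)\phi''(x)\,dx.$$
Part (i) below is the classical inversion of a fractional integral.

**Lemma 4.** *(i) For $\phi$ supported in a fixed compact set, $|D\phi(t)|$ and $|D^*\phi(t)|$ are at most $C\|\phi\|_{C^2}(1+|t|)^{-2-\gamma}$. Moreover, $\int D\phi=0$, and*
$$\int D\phi(t)k(t-u)\,dt=\phi(u),\qquad\int k(t-u)D^*\phi(u)\,du=\phi(t).$$

*(ii) There is a sequence $(d_i)$ satisfying (3), with $d_i=0$ for $i>0$ if $b=0$.*

**Proof.** (i) Outside the support of $\phi$, two integrations by parts give $D\phi(t)=\int K(x-t)\phi(x)\,dx$. This and the local integrability of $k^\sharp$ prove the bound. For $\lambda\ne0$,
$$\hat k(\lambda)=\Gamma(1+\gamma)\big[a(i\lambda)^{-1-\gamma}+b(-i\lambda)^{-1-\gamma}\big],$$
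and $\widehat{k^\sharp}$ is given by the same formula with $-\gamma$ in place of $\gamma$. Multiplication shows that $-C_*\lambda^2\hat k\,\widehat{k^\sharp}=1$. The Fourier transform of $D\phi$ is $-C_*\lambda^2\widehat{k^\sharp}(-\lambda)\hat\phi(\lambda)$, which vanishes at zero.

For the first identity, replace $k(x)$ by $e^{-\delta|x|}k(x)$, whose transform is bounded by $C|\lambda|^{-1-\gamma}$. Apply Fourier inversion and let $\delta\downarrow0$, using dominated convergence on both sides. The statements for $D^*$ follow by reflection.

(ii) Let $\phi_1\in C_c^\infty(-1,0)$ have integral one, and let $B_4$ be the fourfold convolution of $\mathbf 1_{[-1,0]}$. Put
$$\phi_0=\phi_1*\mathbf 1_{[-1,0]},\qquad\phi=\phi_0*B_4,\qquad d_i=D\phi(i).$$
The asymptotics of $d_i$ follow from $d_i=\int K(x-i)\phi(x)\,dx$, which holds outside the support of $\phi$. The same formula gives $d_i=0$ for $i>0$ when $b=0$. Since $D$ commutes with convolution and $\int D\phi_1=0$,
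$$\sum_jD\phi_0(y+j)=0,\qquad\sum_id_i=0,\qquad\sum_j\phi(u-j)=1.$$

By (i), $\beta(u)-\phi(u)=\int D\phi_0(y)\mathcal E(y,u)\,dy$, where
$$\mathcal E(y,u)=\sum_iB_4(i-y)k(i-u)-\int B_4(t-y)k(t-u)\,dt.$$
The transform of $B_4$ vanishes to order four at the nonzero multiples of $2\pi$. By Poisson summation, this difference is zero when $k$ is replaced by a cubic polynomial. Taylor's formula therefore gives $|\mathcal E(y,u)|\le C(1+|y-u|)^{\gamma-4}$. As $4-\gamma>2+\gamma$, the decay of $\beta$ follows.

Finally, $\sum_j\mathcal E(y,u-j)=\sum_j\mathcal E(y+j,u)$ is bounded and 1-periodic in $y$. Its integral against $D\phi_0$ is zero, so $\sum_j\beta(u-j)=1$. ∎
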